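# Limits of Network-Independent Nash Equilibrium Seeking in Aggregative Games: An Impossibility Theorem for Smooth Anonymous Gradient-Based Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential Nash equilibrium seeking in aggregative games over jointly connected and weight-balanced networks has been achieved with a gain that is tuned to the network. This paper shows that a large class of algorithms cannot avoid such tuning. Let the number $N$ of players be even, and let the aggregate have dimension $n\ge2$. Take any anonymous, time-invariant, continuously differentiable algorithm that uses only values and gradients of the local costs and has fewer than $\lfloor n/2\rfloor(N-2)$ states per player. Suppose that, on rapidly switching networks, it converges to a locally exponentially stable equilibrium state for all games with coupling at most $\varepsilon$, where $\varepsilon>\tan(\pi/N)$. Then it is unstable for one of these games on a periodic, undirected, jointly connected network. Conversely, when the players' responses to the aggregate are contractive, $3n$ states and network-independent gains suffice in two cases: the responses are gradient fields, as they always are for $n=1$, or the contraction constant is below $1/N$. Hence the condition $n\ge2$ and the order $1/N$ of the coupling are both sharp.

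## I. Introduction

In an aggregative game, a player needs to estimate only one aggregate of the actions. Distributed Nash equilibrium (NE) seeking is therefore possible with identical update rules, no player labels, and a memory independent of the number of players. Over time-varying networks, this was done with diminishing step sizes in [3], [4]. Liu and Huang [1] obtained exponential convergence over jointly connected and weight-balanced networks by building on the average tracker of [5]. They treated constrained games in [2].

The result of [1] requires a gain $\delta<\delta^*$. The bound $\delta^*$ comes from a converse Lyapunov function of the switching network, so the designer must know in advance how long the network can stay disconnected. Distributed convex optimization does not have this drawback: the algorithms of [6], [7] converge without such knowledge. It is thus natural to ask whether a better algorithm, with more filters, nonlinear couplings or extra gradient evaluations, can give the conclusion of [1] on all jointly connected and weight-balanced networks at once.

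This paper makes the following contributions.

1. We show that the answer is negative for every anonymous, time-invariant, smooth, gradient-based algorithm with fewer than $\lfloor n/2\rfloor(N-2)$ states per player, when $n\ge2$ and $N$ is even (Theorem 1). This is the order of memory needed to estimate all actions, as in [8]. The obstruction already occurs on undirected networks and for couplings of order $1/N$.
2. We quantify the cost of robustness. If such an algorithm is to survive disconnections of length $D$, then its rate on a family of rapidly switching networks is $O(1/D)$, up to a logarithmic factor in the overshoot.
3. For games with contractive responses, we give two cases in which network-independent gains do exist (Theorem 2). The first needs only a change of one gain in the algorithm of [1], and the second needs no change.

The closest negative results that we know address other questions. Reference [9] characterizes the divergence of one given iteration under adversarial scheduling. Reference [10] bounds the speed of smooth averaging algorithms with one scalar state. Reference [11] shows that anonymous agents cannot average over unbalanced broadcast networks. In our setting averaging is easy, and the algorithm is not fixed. The main step is Lemma 3, which extracts the same destabilizing mode from every algorithm with small memory.

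Section II gives the preliminaries, Section III contains the main results, and Section IV concludes the paper.

**Notation.** $\|\cdot\|$ is the Euclidean norm or its induced norm, $\otimes$ is the Kronecker product, and $\mathrm i=\sqrt{-1}$. The vectors $e_1,\dots,e_N$ form the standard basis of $\mathbb R^N$, and $\mathbf 1$ is their sum. $\mathrm D$ denotes a Jacobian.

## II. Preliminaries

### A. Game theory

Player $i\in\{1,\dots,N\}$, $N\ge2$, has an action $x_i\in\mathbb R^n$ and a cost $\bar f_i(x_i,\sigma(x))$, where $\sigma(x)=\frac1N\sum_j\phi_j(x_j)\in\mathbb R^n$. As in [1], let
$$J_i(x_i,s)=\nabla_x\bar f_i(x_i,s)+\tfrac1N\mathrm D\phi_i(x_i)^T\nabla_\sigma\bar f_i(x_i,s).$$
The pseudo-gradient $F(x)$ has the blocks $J_i(x_i,\sigma(x))$.

**Assumption 1.** The maps $J_i$ and $\phi_i$ are $C^1$, and there are $\mu,\theta,\hat\theta,l>0$ such that, everywhere,
$$\mathrm D_xJ_i+\mathrm D_xJ_i^T\succeq2\mu I,\quad\|\mathrm D_xJ_i\|\le\theta,\quad\|\mathrm D_sJ_i\|\le\hat\theta,\quad\|\mathrm D\phi_i\|\le l.$$
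Moreover, $\kappa:=l\hat\theta/\mu<1$.

**Remark 1.** Under Assumption 1, $F$ is Lipschitz and strongly monotone with modulus $\mu(1-\kappa)$. Hence the game satisfies the assumptions of [1], and its unique NE $x^*$ is the zero of $F$. Assumption 1 is stronger than those of [1]. This restricts our positive result and strengthens our negative one.

Let $b_i(s)$ be the unique solution of $J_i(b_i(s),s)=0$. It is $C^1$ and $(\hat\theta/\mu)$-Lipschitz. We call $\psi_i=\phi_i\circ b_i$ the *response* of player $i$. It is $\kappa$-Lipschitz.

The game is *reciprocal* if every $\mathrm D\psi_i(s)$ is symmetric, that is, if every response is a gradient field. All games with $n=1$ are reciprocal. So are the potential games with $\phi_i(x)=Z_ix$ and $\bar f_i(x,\sigma)=f_i^0(x)\pm\sigma^TZ_ix$.

For $0<\varepsilon\le2/5$, let $\mathcal C_\varepsilon$ be the class of games with $\phi_i(x)=x$ and
$$\bar f_i(x,\sigma)=\tfrac12\|x\|^2-c_i^Tx+q_i(x,\sigma),\qquad\|\nabla^2q_i\|\le\varepsilon,\tag{1}$$
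where $c_i\in\mathbb R^n$ and $q_i$ is smooth. Put $\varepsilon'=\varepsilon\sqrt{1+N^{-2}}<1/2$. These games satisfy Assumption 1 with $\mu=1-\varepsilon'$, $\theta=1+\varepsilon'$, $\hat\theta=\varepsilon'$ and $l=1$.

### B. Graph theory

A network is a piecewise constant digraph with adjacency entries $a_{ij}(t)\in\{0,1\}$ and Laplacian $\mathcal L(t)$. The time unit is chosen so that the dwell time is at least $1$. We use the network assumption of [1].

**Assumption 2.** The graph is weight-balanced at all times. For some $T>0$, its union over each interval $[t,t+T)$ is connected.

For even $N$, a *perfect matching* is an undirected graph in which each player has exactly one neighbor. An *alternating network* switches at every integer time between two perfect matchings whose union is a cycle through all players. There are finitely many alternating networks, and they satisfy Assumption 2 with $T=2$. For $N\ge4$, every perfect matching occurs in one of them.

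### C. Algorithms

An *admissible algorithm* for $\mathcal C_\varepsilon$ gives each player a state $z_i\in\mathbb R^d$ and has the following properties.

- **(A1) Gradient-based.** Player $i$ evaluates $\bar f_i$ and $\nabla\bar f_i$ at a fixed finite number of points. Each point is a $C^1$ function of $z_i$ and of the preceding answers. The list of answers is denoted by $o_i$.
- **(A2) Anonymous, time-invariant and smooth.** The action is $x_i=h(z_i)$. When the graph is a perfect matching that pairs $i$ with $j$,
$$\dot z_i=f(z_i,o_i,z_j,o_j).\tag{2}$$
The maps $f$ and $h$ are $C^1$. They and the query rules are the same for all players and games, but may depend on $N$, $n$ and $\varepsilon$. The form of the dynamics on other graphs is arbitrary.
- **(A3) Initialization.** The joint state $z$ starts in an embedded $C^1$ submanifold $\mathcal I\subseteq\mathbb R^{Nd}$. This set does not depend on the game, and it is invariant under the dynamics and under permutations of the players.

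For an initialization-free algorithm, $\mathcal I=\mathbb R^{Nd}$. For the algorithm of [1], $d=3n$ and $\mathcal I$ is the subspace on which the integrator states sum to zero.

**Definition 1.** An algorithm *solves* a class of games over a family of networks if each game has a state $z^*\in\mathcal I$, with $h(z_i^*)=x_i^*$, such that on every network of the family:

1. all solutions in $\mathcal I$ converge to $z^*$;
2. there are $C,\lambda>0$ such that, for all $z(0)\in\mathcal I$ near $z^*$,
$$\|z(t)-z^*\|\le Ce^{-\lambda t}\|z(0)-z^*\|.\tag{3}$$

The constants may depend on the game and the network. By [1, Theorem 1] and its proof, the algorithm of [1] with a small gain solves $\mathcal C_\varepsilon$ over the alternating networks.

## III. Main Results

### A. An impossibility theorem

The mechanism is easy to see for the algorithm of [1]. Two players who are left alone agree on a weighted mean of their estimates, with matrix weights $I-\mathrm D\psi_i$. If the weights rotate in opposite directions, this mean lies off the segment between the estimates. When the estimates lie on a circle, repeated re-pairing can push the circle outward. We will show that every admissible algorithm with small memory contains this behavior.

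Throughout this subsection, $n\ge2$, $N$ is even, and
$$\tan(\pi/N)<\varepsilon_1<\varepsilon\le2/5,\tag{4}$$
so that $N\ge10$. We fix an admissible algorithm that solves $\mathcal C_\varepsilon$ over the alternating networks.

Let $S\in\mathbb R^{n\times n}$ be block diagonal with $\lfloor n/2\rfloor$ blocks $\begin{bmatrix}0&-1\\1&0\end{bmatrix}$, followed by a zero if $n$ is odd. The space $\mathcal V=\{v\in\mathbb C^n:Sv=\mathrm iv\}$ has dimension $\lfloor n/2\rfloor$.

We first construct two types of players that look the same at rest.

**Lemma 1.** There are $\bar z\in\mathbb R^d$ and a smooth function $q$ with the following properties. We have $\|\nabla^2q\|\le\varepsilon$, and $q(x,\sigma)=-\varepsilon_1x^TS\sigma$ near the origin. Every game (1) with all $q_i\in\{q,-q\}$ and all $c_i=0$ has $z^*=\mathbf 1\otimes\bar z$.

*Proof.* By Definition 1, $z^*$ is the only point of $\mathcal I$ that is at rest under all perfect matchings. For the game with $q_i=0$ and $c_i=0$, every permutation of $z^*$ has this property. Hence $z^*=\mathbf 1\otimes\bar z$ for some $\bar z$.

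Choose $r_0>0$ smaller than the norm of every nonzero point queried at $\bar z$ in this game. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. With $y=(x,\sigma)$ and $0<\eta<1$, put $q(0)=0$ and
$$q(y)=-\varepsilon_1\,\chi\big(\eta\ln(\|y\|/r_0)\big)\,x^TS\sigma.$$
The first and second derivatives of the cutoff factor are $O(\eta/\|y\|)$ and $O(\eta/\|y\|^2)$. Therefore $\|\nabla^2q\|\le\varepsilon_1(1+O(\eta))\le\varepsilon$ for small $\eta$.

Both $q$ and $\nabla q$ vanish at the origin and for $\|y\|\ge r_0$. By induction over the queries, adding $\pm q$ to a cost changes no answer at $\bar z$. Thus $\mathbf 1\otimes\bar z$ remains at rest under all perfect matchings. ∎

A *test game* is a game (1) with $q_i=\pm q$ and arbitrary $c=(c_1,\dots,c_N)$. The sign is the *type* of the player. Linearize (2) in $(z,c)$ at $(\mathbf 1\otimes\bar z,0)$. If player $i$ of type $a$ is paired with player $j$ of type $b$, we obtain
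$$\dot\zeta_i=A_a\zeta_i+B_ac_i+K_b\zeta_j+E_bc_j.\tag{5}$$
By Lemma 1, these matrices do not depend on how many players have each type.

We extend (5) to complex vectors. Let $\mathcal A_M$ be its state matrix under the perfect matching $M$, and let $H=\mathrm Dh(\bar z)$. Let $\mathcal T$ be the complexified tangent space of $\mathcal I$ at $\mathbf 1\otimes\bar z$.

By (A3), $\mathcal T$ is invariant under (5) for every $c$. In particular, it is invariant under each $\mathcal A_M$ and contains the forcing term. Differentiation along curves in $\mathcal I$ shows that any local bound (3) for $c=0$, with $\lambda\ge0$, also holds for the unforced solutions of (5) in $\mathcal T$. These solutions therefore decay exponentially on alternating networks.

**Lemma 2.** There are subspaces $U,U_0\subseteq\mathbb C^d$, common to all test games, such that the following hold.

1. $\mathcal T=\{\zeta:\zeta_i-\zeta_j\in U\text{ for all }i,j,\ \sum_i\zeta_i\in U_0\}$.
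2. If $u\in U$ and $A_au=K_au=0$ for a type $a$, then $u=0$.
3. For each assignment of types and each $c\in\mathbb C^{Nn}$, exactly one $\zeta(c)\in\mathcal T$ is a rest point of (5) under all perfect matchings. It is linear in $c$, and its blocks lie in $U$. The vectors $x_i=H\zeta_i(c)$ form the unique solution of
$$\Big(I+\frac{a\varepsilon_1}{N}S\Big)x_i=c_i+a\varepsilon_1S\sigma,\qquad\sigma=\frac1N\sum_jx_j,\tag{6}$$
where $a=\pm1$ is the type of player $i$.

*Proof.* 1) Put $U=\{u:(e_1-e_2)\otimes u\in\mathcal T\}$ and $U_0=\{u:\mathbf 1\otimes u\in\mathcal T\}$. Let $\zeta\in\mathcal T$. Subtracting from $\zeta$ its image under the transposition of $i$ and $j$ gives $\zeta_i-\zeta_j\in U$. Averaging over all permutations gives $\sum_i\zeta_i\in U_0$. The converse follows from
$$N\zeta=\mathbf 1\otimes\sum_i\zeta_i+\sum_{i<j}(e_i-e_j)\otimes(\zeta_i-\zeta_j).$$

2) Give players 1 and 2 the type $a$. Then $(e_1-e_2)\otimes u\in\mathcal T$ is a constant unforced solution on every alternating network, so it is zero.

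3) Uniqueness follows from the decay of unforced solutions. It suffices to prove existence for real $c$.

Fix an alternating network. Choose a multiple $t_1$ of its period with $Ce^{-\lambda t_1}\le1/2$, where $C,\lambda$ belong to the game with $c=0$. The time-$t_1$ map $\Psi_c(z)$ is $C^1$ in $(z,c)$. Hence, for some $L_0$, all small $c$ and all $z\in\mathcal I$ near $\mathbf 1\otimes\bar z$,
$$\|\Psi_c(z)-\mathbf 1\otimes\bar z\|\le\tfrac12\|z-\mathbf 1\otimes\bar z\|+L_0\|c\|.$$
The iterates starting at $\mathbf 1\otimes\bar z$ stay within $2L_0\|c\|$ of that point. So does their limit $z^*(c)$.

For any real $c$, the quotient $(z^*(\tau c)-\mathbf 1\otimes\bar z)/\tau$ therefore has a limit point $\zeta(c)\in\mathcal T$ as $\tau\downarrow0$. Linearizing the rest equations shows that $\zeta(c)$ is a common rest point of (5). Linearizing $F(x^*)=0$ gives (6). The matrix of (6) is $\mathrm DF(0)$, which is invertible by strong monotonicity. Linearity in $c$ follows from uniqueness.

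It remains to show that $\zeta(c)\in U^N$. By part 1, a vector of $\mathcal T$ with a zero block lies in $U^N$. The forcing due to a single $c_i$ has at most two nonzero blocks, so all forcing terms lie in $U^N$.

Next, let $u\in U$, and let $j$ be neither $i$ nor its partner in $M$. The vector $\mathcal A_M((e_i-e_j)\otimes u)\in\mathcal T$ has at most four nonzero blocks, so it lies in $U^N$. Its blocks at $i$ and at the partner of $i$ form $\mathcal A_M(e_i\otimes u)$. Thus $U^N$ is invariant under (5). On an alternating network, the solution starting at zero stays in $U^N$ and converges to $\zeta(c)$. ∎

Define
$$g_\pm=\frac{1\mp\mathrm i\varepsilon_1(1-1/N)}{1\pm\mathrm i\varepsilon_1/N}=|g_+|e^{\mp\mathrm i\vartheta},$$
where $\vartheta=\arctan(\varepsilon_1(1-1/N))+\arctan(\varepsilon_1/N)$. By (4) and the subadditivity of $\arctan$ on $[0,\infty)$,
$$\pi/N<\arctan\varepsilon_1\le\vartheta<\pi/2.\tag{7}$$
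On $\mathcal V$, equation (6) reads
$$x_i=\frac{c_i}{1+\mathrm ia\varepsilon_1/N}+(1-g_a)\sigma.\tag{8}$$

The solution of (8) is a rational function of the number of players of type $+$, and this function has a non-real pole. The next lemma shows that an algorithm with small memory must reproduce that pole. Its proof uses a divided-difference argument of the kind found in rational interpolation [12].

**Lemma 3.** If $d<\lfloor n/2\rfloor(N-2)$, then there are $w_+,w_-\in U$, with $w_+\ne0$, such that
$$A_+w_++K_-w_-=0,\qquad K_+w_++A_-w_-=0,\tag{9}$$
$$g_-w_+-g_+w_-\in U_0.\tag{10}$$

*Proof.* For $k\in\{2,\dots,N-1\}$, give players $1,\dots,k$ the type $+$ and the others the type $-$. Let $c_1=v\in\mathcal V$, and let $c_i=0$ for $i>1$. By uniqueness and symmetry, the blocks of $\zeta(c)$ have the form
$$\zeta_1=w_+(k,v)+y,\qquad\zeta_i=w_+(k,v)\ \ (2\le i\le k),\qquad\zeta_i=w_-(k,v)\ \ (i>k).$$
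All these vectors lie in $U$ and are linear in $v$.

Pairing players 2 and $N$ shows that $w_\pm(k,v)$ satisfy (9). Pairing players 1 and $N$ then gives $A_+y=-B_+v$ and $K_+y=-E_+v$. By Lemma 2, part 2, the vector $y=y(v)$ does not depend on $k$. Since $\zeta(c)\in\mathcal T$,
$$kw_+(k,v)+(N-k)w_-(k,v)+y(v)\in U_0.\tag{11}$$

Summing (8) over the players gives
$$\big(kg_++(N-k)g_-\big)\sigma=\frac{v}{1+\mathrm i\varepsilon_1/N}.$$
The factor on the left equals $(g_+-g_-)(k-k_0)$, where $k_0=Ng_-/(g_--g_+)$ is not real. Since $g_+\ne1$, equation (8) for player 2 yields
$$Hw_+(k,v)=\frac{h_0\,v}{k-k_0},\tag{12}$$
with a constant $h_0\ne0$ that is independent of $k$ and $v$.

Consider the linear map
$$\mathcal V^{N-2}\to\mathbb C^d,\qquad(v_2,\dots,v_{N-1})\mapsto\sum_kw_+(k,v_k).$$
Its kernel is nontrivial by the bound on $d$. Choose a nonzero element $(v_k)$ of the kernel with the fewest nonzero entries. By (9), the vector $\sum_kw_-(k,v_k)\in U$ is annihilated by $A_-$ and $K_-$, so it is also zero. By (12),
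$$\sum_k\frac{v_k}{k-k_0}=0.\tag{13}$$
In particular, at least two of the $v_k$ are nonzero. Now define
$$w_\pm=\sum_k\frac{w_\pm(k,v_k)}{k-k_0}.$$
These vectors lie in $U$ and satisfy (9).

If $w_+=0$, then $(v_k/(k-k_0))$ also lies in the kernel. The numbers $1/(k-k_0)$ are distinct, so subtracting a suitable multiple of $(v_k)$ removes exactly one nonzero entry. This contradicts the choice of $(v_k)$. Hence $w_+\ne0$.

Finally, take $v=v_k$ in (11), divide by $k-k_0$, and sum over $k$. The terms in $y$ cancel by (13). Writing $k=k_0+(k-k_0)$ and using $\sum_kw_\pm(k,v_k)=0$, we obtain
$$k_0w_++(N-k_0)w_-\in U_0.$$
This is (10), because $(k_0,N-k_0)$ is a nonzero multiple of $(g_-,-g_+)$. ∎

Let $m=N/2$, and rename the players $(+,r)$ and $(-,r)$, with $r\in\mathbb Z_m$. A *cross network* is a network made of perfect matchings between these two halves. Let $M_\ell$ pair $(+,r)$ with $(-,r+\ell)$.

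For $D\ge1$, the *rotating network* $\mathcal R_D$ uses $M_1,M_2,\dots$ in turn, each for a time $D$. It is periodic and undirected. Since $M_\ell\cup M_{\ell+1}$ is a cycle through all players, it satisfies Assumption 2 with $T=2D$.

**Theorem 1.** Let $n\ge2$, let $N$ be even, and let (4) hold. Suppose that an admissible algorithm with
$$d<\lfloor n/2\rfloor(N-2)$$
solves $\mathcal C_\varepsilon$ over the alternating networks. Then there is a game in $\mathcal C_\varepsilon$ with the following properties.

1. On some periodic undirected network satisfying Assumption 2, the linearization at $z^*$ along $\mathcal I$ has a Floquet multiplier of modulus greater than $1$. Hence $z^*$ is unstable.
2. Suppose that, for initial states in $\mathcal I$ near $z^*$, we have $\|z(t)-z^*\|\le C_1\|z(0)-z^*\|$ on $\mathcal R_D$. If (3) holds with constants $C_2,\lambda$ on a cross network, then
$$\lambda\le\frac1D\ln\Big(C_1C_2\cot\frac\pi N\,\cot\big(\arctan\varepsilon_1-\tfrac\pi N\big)\Big).\tag{14}$$

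In particular, no admissible algorithm with this few states solves $\mathcal C_\varepsilon$ over all networks satisfying Assumption 2.

*Proof.* Take the test game with $c=0$ in which $(\pm,r)$ has type $\pm$. With $w_\pm$ from Lemma 3, put
$$P=\begin{bmatrix}A_+&K_-\\K_+&A_-\end{bmatrix},\qquad w=\begin{bmatrix}w_+\\w_-\end{bmatrix},\qquad u=\begin{bmatrix}g_-w_+\\-g_+w_-\end{bmatrix}.$$
The matrix $P$ governs an isolated pair of opposite types, and $Pw=0$ by (9).

*Step 1: an isolated pair.* Give every player of type $+$ the state $g_-w_+$, and every player of type $-$ the state $-g_+w_-$. This joint state lies in $\mathcal T$ by (10). On a cross network, players of the same type keep equal states, so every pair follows $e^{tP}u$. This is the standard symmetry argument for anonymous networks [13]. Consequently,
$$\|e^{tP}u\|\le C_2e^{-\lambda t}\|u\|\tag{15}$$
whenever (3) holds with $C_2,\lambda$ on some cross network. Such constants exist, because $M_0$ and $M_1$ form an alternating network.

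*Step 2: a growing wave.* Let $\omega=e^{-4\pi\mathrm i/N}$ and
$$\rho=\frac{g_++\omega g_-}{g_++g_-}=e^{-2\pi\mathrm i/N}\,\frac{\cos(\vartheta-2\pi/N)}{\cos\vartheta}.$$
By (7), $|\vartheta-2\pi/N|<\vartheta<\pi/2$, so $|\rho|>1$. A direct calculation gives
$$\begin{bmatrix}w_+\\\omega w_-\end{bmatrix}=\rho w+\frac{1-\omega}{g_++g_-}\,u.\tag{16}$$
By the triangle inequality, the last term has norm at most $(1+|\rho|)\|w\|$.

Define $\xi\ne0$ by $\xi_{(\pm,r)}=\omega^rw_\pm$. Its blocks lie in $U$ and sum to zero, so $\xi\in\mathcal T$. Let $\Pi$ be the permutation with
$$(\Pi\zeta)_{(+,r)}=\zeta_{(+,r)},\qquad(\Pi\zeta)_{(-,r)}=\zeta_{(-,r+1)}.$$
From now on, all operators are restricted to $\mathcal T$. Write $\mathcal A_\ell=\mathcal A_{M_\ell}$ and $\Phi_D=e^{D\mathcal A_0}\Pi$. Since $\mathcal A_\ell=\Pi^{-\ell}\mathcal A_0\Pi^\ell$, the transition matrix of $\mathcal R_D$ at time $jD$ is $\Pi^{-j}\Phi_D^j$. Its monodromy matrix is thus $\Phi_D^m$. Applying (15) and (16) to each pair gives
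$$\|\Phi_D\xi-\rho\xi\|\le(1+|\rho|)\,C_2e^{-\lambda D}\|\xi\|.\tag{17}$$

*Step 3: proof of part 2.* The hypothesis gives $\|\Phi_D^j\|\le C_1$ for all $j\ge0$. Therefore
$$\xi=\sum_{j\ge0}\rho^{-j-1}\Phi_D^j(\rho\xi-\Phi_D\xi).$$
Taking norms and using (17), we get
$$e^{\lambda D}\le C_1C_2\,\frac{|\rho|+1}{|\rho|-1}=C_1C_2\cot\frac\pi N\,\cot\Big(\vartheta-\frac\pi N\Big).$$
Together with (7), this proves (14).

*Step 4: proof of part 1.* Suppose that every periodic network of perfect matchings satisfying Assumption 2 has all its multipliers in the closed unit disk. Let $d_0=\dim\mathcal T$.

Consider the periodic network that uses $M_1$ for an integer time $j\ge1$ and then $M_0$ for a time $D\ge1$. It gives
$$|\operatorname{tr}(e^{D\mathcal A_0}e^{j\mathcal A_1})|\le d_0.$$
By the Cayley–Hamilton theorem, the identity is a linear combination of positive powers of the invertible matrix $e^{\mathcal A_1}$. Hence $\operatorname{tr}e^{D\mathcal A_0}$ is bounded in $D\ge0$. Its Laplace transform has a pole at every eigenvalue of $\mathcal A_0$, so no eigenvalue has a positive real part. It follows that $\|\Phi_D\|$ grows at most polynomially in $D$.

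The error in (17) decays exponentially. Thus, for each fixed $j$,
$$\Phi_D^j\xi\to\rho^j\xi\quad\text{as }D\to\infty.\tag{18}$$
Let $p_D$ be the characteristic polynomial of $\Phi_D$. Our supposition, applied to $\mathcal R_D$, places its roots in the closed unit disk. Its coefficients are therefore bounded in $D$, and $|p_D(\rho)|\ge(|\rho|-1)^{d_0}$. On the other hand, $p_D(\Phi_D)\xi=0$ and (18) imply $p_D(\rho)\to0$. This is a contradiction. ∎

**Remark 2.** For $n\ge2$ and even $N\ge12$, we have $3n<\lfloor n/2\rfloor(N-2)$. Under (4), no choice of the three gains in [1] therefore works for all of $\mathcal C_\varepsilon$ on all networks satisfying Assumption 2. Part 2 of Theorem 1 shows that preparing for long disconnections slows an algorithm down even when they do not occur.

**Remark 3.** Theorem 1 does not cover time-varying gains, or adaptive gains whose limits depend on the network. For the usual average trackers, such gains do not help once the disconnection times are unbounded.

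Let $n=2$, identify $\mathbb R^2$ with $\mathbb C$, and use the game in the proof without the cutoff. Suppose an algorithm has variables $y_i\in\mathbb C$ with two properties. An isolated pair of opposite types conserves its sum of $y_i$. If the pair stays isolated, its two variables tend to $g_+s$ and $g_-s$ for some $s$. For the algorithm of [1], the corresponding variable is $y_i=-\nu_i/\alpha$.

The quantity $Y_\ell=\sum_r\omega^{-r}(y_{(+,r)}+y_{(-,r+\ell)})$ is constant under $M_\ell$. As the time spent in $M_\ell$ increases, $Y_{\ell+1}$ tends to $\rho Y_\ell$. If $Y_1\ne0$, holding each matching long enough gives $|Y_{\ell+1}|\ge\frac{1+|\rho|}{2}|Y_\ell|$. The state is then unbounded, although any two consecutive graphs have a connected union.

### B. Two cases with network-independent gains

Consider the following algorithm, with positive gains and $\sum_i\nu_i(0)=0$:
$$\begin{aligned}\dot x_i&=-\delta J_i(x_i,s_i),\\ \dot s_i&=-\alpha(s_i-\phi_i(x_i))-\beta\sum_ja_{ij}(s_i-s_j)-\nu_i,\\ \dot\nu_i&=\gamma\beta\sum_ja_{ij}(s_i-s_j).\end{aligned}\tag{19}$$
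For $\gamma=\alpha$, this is the algorithm of [1]. Weight balance keeps $\sum_i\nu_i=0$. Let $z=(x,s,\nu)$ and $\sigma^*=\sigma(x^*)$. The equilibrium $z^*$ has $x=x^*$, $s_i=\sigma^*$ and $\nu_i=\alpha(\phi_i(x_i^*)-\sigma^*)$.

We abbreviate $J_i=J_i(x_i,s_i)$ and define
$$\eta_i=\alpha(\phi_i(x_i)-s_i)-\nu_i,\qquad\Omega=\sum_{i,j}a_{ij}\|s_i-s_j\|,\qquad R=\Omega+\sum_i(\|\eta_i\|+\|J_i\|).$$
Then $\dot s_i=\eta_i-\beta\sum_ja_{ij}(s_i-s_j)$.

**Lemma 4.** Under Assumptions 1 and 2, there is a constant $L_1$ such that the solutions of (19) satisfy
$$\|z-z^*\|\le L_1\Big(\max_{i,j}\|s_i-s_j\|+\sum_i(\|\eta_i\|+\|J_i\|)\Big),\tag{20}$$
$$\|z(t)-z^*\|\le L_1\int_t^{t+T+2}R(\tau)\,d\tau.\tag{21}$$

*Proof.* Since $\sum_i\eta_i=\alpha(N\sigma(x)-\sum_is_i)$, the bracket in (20) bounds each $\|s_i-\sigma(x)\|$ up to a constant. It therefore bounds $\|F(x)\|$, and hence $\|x-x^*\|$ by strong monotonicity. The bounds for $s_i$ and $\nu_i$ follow. This proves (20).

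Let $\bar R$ be the integral in (21). Since $\|\dot z\|=O(R)$, the state varies by $O(\bar R)$ on $[t,t+T+2]$. Each edge of the union graph over $[t+1,t+T+1)$ is present for at least one time unit in $[t,t+T+2]$. For such an edge, $\|s_i-s_j\|\le\bar R$ at some time. By connectivity, $\max_{i,j}\|s_i-s_j\|=O(\bar R)$ on the whole interval. Applying (20) at a time when $R\le\bar R$ proves (21). ∎

The next estimate is a variant of the sorted-sum bound for consensus systems in [14].

**Lemma 5.** On a weight-balanced network, the function $V_s=\sum_{i<j}\|s_i-s_j\|$ satisfies, almost everywhere,
$$\dot V_s\le-\beta\Omega+(N-1)\sum_i\|\eta_i\|.$$

*Proof.* First let the $s_i$ be scalars, and put $r_i=\sum_j\operatorname{sgn}(s_i-s_j)$. Then $\dot V_s=\sum_ir_i\dot s_i$ almost everywhere, and $|r_i|\le N-1$.

Let $\hat r$ be the piecewise linear function through the points $(s_i,r_i)$. By weight balance, $\sum_{i,j}a_{ij}\int_{s_i}^{s_j}\hat r=0$. Hence
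$$\sum_{i,j}a_{ij}r_i(s_i-s_j)=\sum_{i,j}a_{ij}\int_{s_i}^{s_j}(\hat r(y)-r_i)\,dy.$$
The function $\hat r$ increases by at least $2$ between consecutive distinct values of the $s_k$. On each such subinterval between $s_i$ and $s_j$, the mean of $|\hat r-r_i|$ is thus at least $1$. Each integral is therefore at least $|s_i-s_j|$, which proves the scalar case.

For vectors, apply the scalar inequality, integrated in time, to $v^Ts_i$. Then average over unit vectors $v$. The mean of $|v^Ty|$ is a fixed positive multiple of $\|y\|$, so the claim follows. ∎

**Theorem 2.** Let Assumption 1 hold, and let $\delta,\alpha,\beta>0$ be arbitrary. Suppose that one of the following conditions holds.

- **(a)** The game is reciprocal, and
$$0<\gamma\le\min\Big\{\frac{\alpha(1-\kappa)}8,\ \frac{\delta\mu(1-\kappa)^2}{24}\Big\}.$$
- **(b)** $\kappa<1/N$ and $\gamma=\alpha$.

Then, on every network satisfying Assumption 2, there are $C,\lambda>0$ such that (3) holds for all solutions of (19) with $\sum_i\nu_i(0)=0$. In case (a), we also have $\|z(t)-z^*\|\le C_0\|z(0)-z^*\|$, where $C_0$ depends only on the gains and on $\mu,\hat\theta,l$.

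*Proof.* (a) Let $G_i(p)=(\alpha-\gamma)p-\alpha\psi_i(p)$. Its Jacobian is symmetric, with eigenvalues in $[\alpha(1-\kappa)/2,\,2\alpha]$. Thus $G_i=\nabla Q_i$ for a strongly convex function $Q_i$, and $G_i$ is a diffeomorphism. Define $p_i$ by $G_i(p_i)=-\nu_i-\gamma s_i$, and put
$$\Delta_i=s_i-p_i,\qquad X_i=l\,(x_i-b_i(p_i)).$$
At $z^*$, we have $p_i=\sigma^*$ and $\Delta_i=X_i=0$. From (19) and these definitions,
$$\mathrm DG_i(p_i)\dot p_i=-\gamma\eta_i,\qquad\eta_i=\alpha(\phi_i(x_i)-\psi_i(p_i))-(\alpha-\gamma)\Delta_i.\tag{22}$$
Since $\|\phi_i(x_i)-\psi_i(p_i)\|\le\|X_i\|$, it follows that
$$\|\eta_i\|\le\alpha(\|\Delta_i\|+\|X_i\|),\qquad\|\dot p_i\|\le\frac{2\gamma}{1-\kappa}(\|\Delta_i\|+\|X_i\|).\tag{23}$$

Let $W_i(p)=Q_i(\sigma^*)-Q_i(p)-G_i(p)^T(\sigma^*-p)$. Its gradient is $\mathrm DG_i(p)(p-\sigma^*)$. Define
$$V_1=\sum_i\Big(\frac\gamma2\|s_i-\sigma^*\|^2+W_i(p_i)\Big),\qquad V=V_1+\frac{\gamma\alpha}{2\delta\mu}\sum_i\|X_i\|^2.$$
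The map $(x_i,s_i,\nu_i)\mapsto(X_i,s_i,p_i)$ is bi-Lipschitz. Hence $V$ lies between two positive multiples of $\|z-z^*\|^2$, which depend only on the gains and on $\mu,\hat\theta,l$.

Let $\Omega_2=\sum_{i,j}a_{ij}\|s_i-s_j\|^2$. By (22) and weight balance,
$$\dot V_1=\gamma\sum_i\Delta_i^T\eta_i-\frac{\gamma\beta}2\Omega_2\le\gamma\alpha\sum_i\Big(\|\Delta_i\|\|X_i\|-\big(1-\tfrac\gamma\alpha\big)\|\Delta_i\|^2\Big)-\frac{\gamma\beta}2\Omega_2.$$
Since $J_i(b_i(p_i),p_i)=0$, Assumption 1 gives
$$X_i^T\dot X_i\le-\delta\mu\|X_i\|^2+\delta\mu\kappa\|X_i\|\|\Delta_i\|+\kappa\|X_i\|\|\dot p_i\|.$$
Combining these inequalities with (23) and Young's inequality, we obtain
$$\dot V\le-\gamma\alpha\Big(\frac{1-\kappa}2-\frac\gamma\alpha-\frac{3\kappa\gamma}{\delta\mu(1-\kappa)}\Big)\sum_i(\|\Delta_i\|^2+\|X_i\|^2)-\frac{\gamma\beta}2\Omega_2.$$
By the choice of $\gamma$, the factor in large parentheses is at least $(1-\kappa)/4$. Thus $V$ is nonincreasing, which gives the constant $C_0$.

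Moreover, $\|J_i\|\le(\theta/l)\|X_i\|+\hat\theta\|\Delta_i\|$. Together with (23), this shows that $\dot V\le-k_1R^2$ for some $k_1>0$. By (21) and the Cauchy–Schwarz inequality, $V$ loses a fixed fraction of its value on every interval of length $T+2$. This proves (3).

(b) With $\gamma=\alpha$, we have $\dot\eta_i=-\alpha\eta_i+\alpha\frac d{dt}\phi_i(x_i)$. Therefore, almost everywhere,
$$\frac d{dt}\|\eta_i\|\le-\alpha\|\eta_i\|+\alpha l\delta\|J_i\|,\qquad\frac d{dt}\|J_i\|\le-\delta\mu\|J_i\|+\hat\theta\|\dot s_i\|.$$
Also, $\sum_i\|\dot s_i\|\le\beta\Omega+\sum_i\|\eta_i\|$. Choose $k_2\in(N\kappa,1)$, and let
$$V=V_s+\frac N\alpha\sum_i\|\eta_i\|+\frac{k_2}{\hat\theta}\sum_i\|J_i\|.$$
Lemma 5 gives
$$\dot V\le-(1-k_2)\Big(\beta\Omega+\sum_i\|\eta_i\|\Big)-\frac{\delta\mu}{\hat\theta}(k_2-N\kappa)\sum_i\|J_i\|\le-k_3R$$
for some $k_3>0$. By (20) and the Lipschitz bounds, $V$ lies between two positive multiples of $\|z-z^*\|$. By (21), it again loses a fixed fraction of its value on every interval of length $T+2$. ∎

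**Remark 4.** On $\mathcal C_\varepsilon$, algorithm (19) is admissible with $d=3n$, and $\kappa=\varepsilon'/(1-\varepsilon')$. Theorems 1 and 2 thus give the following answers to the question of solving $\mathcal C_\varepsilon$ over all networks satisfying Assumption 2.

| Case | Answer |
|---|---|
| $n=1$ and $\varepsilon\le2/5$ | $3$ states per player suffice. |
| $n\ge2$ and $\varepsilon\le1/(N+2)$ | $3n$ states per player suffice. |
| $n\ge2$, $N$ even and $\tan(\pi/N)<\varepsilon\le2/5$ | An admissible algorithm needs at least $\lfloor n/2\rfloor(N-2)$ states per player. |

The ratio of the two coupling bounds tends to $\pi$ as $N\to\infty$.

**Remark 5.** The function $W_i$ is a Bregman divergence, as is the Lyapunov function used for pairwise equalizing in convex optimization [6]. It exists because the responses are gradient fields. The contrast between the two theorems parallels the role of convex entropies for systems of conservation laws [15]. The re-pairing in $\mathcal R_D$ acts like a difference scheme for such a system, and opposite rotations make that system non-hyperbolic.

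## IV. Conclusion

We have shown that, for vector aggregates and an even number of players, smooth anonymous gradient-based algorithms with small memory cannot be exponentially stable on all jointly connected and weight-balanced networks. This holds even for games with coupling of order $1/N$. The dependence of the gain on the network in [1] is therefore unavoidable within this class. For contractive responses, the dependence can be removed when the game is reciprocal or when the contraction constant is below $1/N$.

Theorem 1 does not apply to algorithms that use labels, clocks, randomization, Hessians or nonsmooth dynamics. Nor does it apply to growing memory, which allows anonymous agents to compute exact averages without knowing $T$ [16]. We do not know whether $O(Nn)$ states suffice for an admissible algorithm, and the exact constant in the coupling threshold remains open.
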